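# Linear Semigraphoids with Three and Four Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš proved that the semigraphoids with at most two generators are linear over every field, by constructing them from uniform semigraphoids. The exact limits of two features of this result are determined. The first is independence of the field. The linear closure of three generators is shown to be the same over all fields and to be represented by a planar graph with labelled edges. In contrast, a semigraphoid with four generators over seven elements is linear precisely over the fields of characteristic two. Hence four is the least number of generators for which linearity depends on the field.

The second feature is the use of uniform semigraphoids. Three generators are exhibited whose linear closure cannot be built from uniform semigraphoids by duality, intersections, direct sums, minors, majors, parallel extensions, factors and expansions.

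*Keywords:* Semigraphoid, Conditional independence, Generator, Linear representation, Characteristic, Planar graph.

## 1. Introduction

Subspaces $D_i$, $i\in N$, of a linear space give rise to a conditional independence structure. Here $I$ is independent of $J$ given $K$ when the subspaces indexed by $I$ and those indexed by $J$ span independent spaces modulo the subspaces indexed by $K$. These structures are the linear semigraphoids of [8].

Studený [13] showed that a semigraphoid generated by two independence statements is representable by random variables. Matúš [9, Theorem 2] strengthened this to linear representability over any field. His proof builds these semigraphoids from uniform ones by constructions that preserve linearity. For a related result on Gaussian variables see [3].

A semigraphoid with three generators need not be linear. This follows from the cyclic inference rule of [12], or from the Ingleton inequality [6]. Beyond two generators one is therefore led to the *linear closure*, the smallest semigraphoid that contains the generators and is linear over a given field. Two questions arise. How many generators are needed for the field to matter? How many are needed for the uniform semigraphoids to become insufficient?

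Dependence on the field is classical for the Fano matroid and its dual [10], and it has been turned into rank inequalities in [2, 5, 11]. No such dependence occurs for five subspaces [4]. These results concern the number of subspaces. They do not settle the case of three generators, whose canonical forms in [9] have up to 64 elements. To our knowledge, independence of the field was known only for two generators.

This paper answers both questions. Section 3 presents a semigraphoid with four generators that is linear over a field if and only if the characteristic is two, see Theorem 1. Sections 4–6 show that this example is optimal. By Theorem 2, the linear closure of three generators does not depend on the field. Membership in the closure is decided by connectivity in a subgraph of the three-dimensional cube: a path yields a planar counterexample, and a cut yields a derivation valid over all fields. The last section shows that the uniform semigraphoids are insufficient already for the linear closure of three generators, see Theorem 3.

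## 2. Basic definitions and facts

The notation follows [9]. Unions of subsets of a finite set $N$ are often written by juxtaposition. A *couple* $(ij|K)$ consists of two different elements $i,j$ and a set $K\subseteq N-ij$. For disjoint $I,J,K\subseteq N$, the *elementary semigraphoid* $(I,J|K)_\star$ consists of the couples $(ij|L)$ with $i\in I$, $j\in J$ and $K\subseteq L\subseteq IJK-ij$. A set $\mathcal L$ of couples is a *semigraphoid* if

$$(I,J|KL)_\star\cup(I,K|L)_\star\subseteq\mathcal L\iff (I,JK|L)_\star\subseteq\mathcal L$$

for all disjoint $I,J,K,L$. The smallest semigraphoid containing $\mathcal M$ is denoted by $\mathfrak c(\mathcal M)$. It has $r$ *generators* when $\mathcal M$ is the union of $\mathcal G_t=(I_t,J_t|K_t)_\star$, $1\le t\le r$. We put $Z_t=N-I_tJ_tK_t$.

A *code* over a field $F$ is a subspace $V$ of $\bigoplus_{e\in N}E_e$, where the spaces $E_e$ are finite-dimensional. Let $D_K$ be the space of functionals on $V$ that depend only on the coordinates in $K$, and

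$$[V]=\{(ij|K)\,;\ D_{iK}\cap D_{jK}=D_K\}.$$

Every collection of finite-dimensional subspaces $(D_e)_{e\in N}$ arises from a code. Thus the semigraphoids $[V]$ are exactly those *linear* over $F$. Direct sums of codes show that they are closed under intersections. The smallest one containing $\mathcal M$ is the *linear closure* $\mathfrak l_F(\mathcal M)$.

We say that $V$ *satisfies* $(I,J|K)$ if $(I,J|K)_\star\subseteq[V]$. By passing to annihilators, this means that each $w\in V$ vanishing on $K$ is a sum of two vectors of $V$, one vanishing on $JK$ and the other on $IK$.

If $V$ satisfies $\mathcal G_t$ and $w\in V$ vanishes on $K_t$, the two summands are chosen and denoted by $f_t^+w$ and $f_t^-w$. Thus

- $f_t^+w$ agrees with $w$ on $I_t$ and vanishes on $J_tK_t$,
- $f_t^-w$ agrees with $w$ on $J_t$ and vanishes on $I_tK_t$.

Nothing is known about their coordinates in $Z_t$. Outside $Z_t$ both inherit all zeros of $w$. Repeated splitting of vectors is a linear version of the chase from database theory [7].

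For disjoint $A,C\subseteq N$, let $V(A|C)$ consist of the restrictions to $A$ of the vectors of $V$ vanishing on $C$. The dual code $V^\perp\subseteq\bigoplus E_e^*$ obeys

$$V^\perp(A\,|\,N-AC)=V(A|C)^\perp. \tag{1}$$

The code $V$ satisfies $(I,J|K)$ just when $V(IJ|K)$ is the direct sum of its projections to $I$ and to $J$. By (1), this happens if and only if $V^\perp$ satisfies $(I,J|N-IJK)$.

Two codes with $E_e=F$ are attached to a set $C\subseteq N$. Up to loops, they represent the uniform semigraphoids of rank one and their duals, used in [9].

- The code $A_C$ is spanned by the indicator of $C$. It satisfies $\mathcal G_t$ if $C$ meets $K_t$, or misses $I_t$, or misses $J_t$. It violates $(ab|L)$ if $ab\subseteq C\subseteq N-L$.
- The code $B_C$ consists of the vectors supported in $C$ with zero sum. It satisfies $\mathcal G_t$ if $C$ meets $Z_t$, or misses $I_t$, or misses $J_t$. It violates $(ab|L)$ if $ab\subseteq C\subseteq abL$.

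## 3. Example: four generators

Let $N=\{i,j,p,q,k,m,n\}$ and let $\mathcal F$ be the semigraphoid generated by

$$\mathcal G_1=(ip,jq|kn)_\star,\quad \mathcal G_2=(iq,jp|mn)_\star,\quad \mathcal G_3=(ij,km|pq)_\star,\quad \mathcal G_4=(i,npq|jkm)_\star .$$

Here $Z_1=m$, $Z_2=k$, $Z_3=n$ and $Z_4=\emptyset$. The simultaneous exchange $p\leftrightarrow q$, $k\leftrightarrow m$ is a symmetry of $\mathcal F$.

**Theorem 1.** *The semigraphoid $\mathcal F$ is linear over a field if and only if the field has characteristic two.*

*Proof.* In characteristic two, let $H$ be the Hamming code given by

$$w_i+w_j+w_p+w_q=0,\qquad w_i+w_j+w_k+w_m=0,\qquad w_i+w_p+w_k+w_n=0 .$$

It represents the dual of the Fano matroid. The spaces $H(I_tJ_t|K_t)$ are described by

- $w_i=w_p$ and $w_j=w_q$ for $t=1$,
- $w_i=w_q$ and $w_j=w_p$ for $t=2$,
- $w_i=w_j$ and $w_k=w_m$ for $t=3$.

A vector of $H$ vanishing on $jkm$ vanishes at $i$. Hence $\mathcal F\subseteq[H]$. The vectors of $H$ vanishing on $kmn$ are the multiples of the indicator of $ijpq$. Those vanishing on $pqn$ are the multiples of the indicator of $ijkm$. Therefore $H$ violates every couple with the conditioning set $kmn$ or $pqn$. In particular, $(ij|kmn)\notin\mathcal F$.

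Let a code over a field of characteristic different from two satisfy the generators, and let its vector $v$ vanish on $kmn$. The difference $f_1^+v-f_2^-v$ vanishes on $pq$, so that

$$w=f_3^+(f_1^+v-f_2^-v)$$

is defined. One has $w_i=v_i$, $w_j=-v_j$ and $w_k=w_m=0$. Thus $v+w$ vanishes on $jkm$. The vector $\frac12 f_4^+(v+w)$ equals $v_i$ at $i$ and vanishes elsewhere. The code satisfies $(ij|kmn)$ and cannot represent $\mathcal F$.

It remains to find, in characteristic two and for each $(ab|L)\notin\mathcal F$, a code that satisfies the generators and violates $(ab|L)$. The direct sum of these codes then represents $\mathcal F$. First,

$$(i,N-iK|K)_\star\subseteq\mathcal F\qquad\text{for } K=jkm,\ jpq,\ pkn,\ qmn. \tag{2}$$

The first inclusion is $\mathcal G_4$. The second follows from $(i,km|jpq)_\star\subseteq\mathcal G_3$ and $(in|jpqkm)\in\mathcal G_4$. The third follows from $(i,jq|pkn)_\star\subseteq\mathcal G_1$ and the couple $(im|jpqkn)$ supplied by the second. The fourth is symmetric.

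Suppose $L$ contains none of $kn$, $mn$, $pq$. If $i\notin ab$, take $A_C$ with $C=N-iL$. If $i\in ab$ then $jkm\not\subseteq L$ by (2), and $A_{N-L}$ works. From now on, $L$ contains $kn$, $mn$ or $pq$.

Let $i\notin ab$. The sets $C$ below avoid $i$, so $\mathcal G_4$ is satisfied. The code $A_{ab}$ works unless $a,b$ lie on opposite sides of some generator. Up to symmetry this leaves $ab=pq$, $jp$, $jk$. If $kmn\subseteq abL$, take $B_C$ with $C=ab\cup kmn$. Otherwise the three pairs are treated as follows.

- For $ab=pq$, the couple belongs to $\mathcal G_1$ or $\mathcal G_2$, which is excluded.
- For $ab=jp$, the couple is not in $\mathcal G_1$, so $L\cap kmn=mn$. Take $A_{jpk}$.
- For $ab=jk$, one has $pq\subseteq L$. The couple is not in $\mathcal G_3$, so $n\in L$. Take $B_{jkn}$.

Let $a=i$. Then $L$ contains none of the four sets in (2).

- If $L$ contains $kmn$ or $pqn$, it equals this set. Take $H$.
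- If $pq\subseteq L$ and $n\notin L$, then $j\notin L$. The couple is not in $\mathcal G_3$, so $b\in jn$. Take $A_{ijn}$.
- Otherwise, up to symmetry, $kn\subseteq L$ and $m\notin L$. Then $p\notin L$. The couple is not in $\mathcal G_1$, so $b\in pm$. Take $A_{ipm}$. $\square$

## 4. Networks and types

A *network* is a finite planar graph, loops and parallel edges allowed, each edge of which is labelled by an element of $N$. An element may label any number of edges. Fix an orientation. The circulations with values in $F$ form a code, whose coordinate $e$ lists the flows through the edges labelled by $e$.

The *reduction* of a network by $(I,J|K)$ is obtained by deleting the edges labelled in $K$ and contracting those labelled in $N-IJK$. For the code $V$ of the network, $V(IJ|K)$ is the space of circulations of the reduction. Hence $V$ satisfies $(I,J|K)$ if and only if no cycle of the reduction is *mixed*, that is, carries labels from both $I$ and $J$. The semigraphoid of a network is thus linear over every field and does not depend on the field. Disjoint unions of networks correspond to intersections.

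In Sections 4–6 there are three generators $\mathcal G_1,\mathcal G_2,\mathcal G_3$. A *type* is a word of length three over the letters +, −, 0, ∗. The type of $e\in N$ has +, −, 0 or ∗ in position $t$ according as $e$ lies in $I_t$, $J_t$, $K_t$ or $Z_t$. This is the encoding behind the canonical semigraphoids of [9, Section 10].

A type is *refined* by replacing some letters 0 and ∗ by signs. The *series composition* of several types is computed in each position separately. The result is 0 if some argument has 0. Otherwise it is the sign occurring among the arguments, or ∗ if none occurs. The composition is undefined if some position has both signs and no 0. The *parallel composition* is defined in the same way with 0 and ∗ exchanged.

**Definition 1.** A pair $(\mathsf R,\mathsf L)$ of sets of types is *closed* if it obeys the following rules, together with their images under permutations of positions and exchanges of signs in a position.

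1. Both sets are closed under refinement.
2. A series composition of members of $\mathsf R\cup\mathsf L$ is in $\mathsf R$ if all arguments are, and in $\mathsf L$ if at least one is.
3. A parallel composition of members of $\mathsf R\cup\mathsf L$ is in $\mathsf L$ if all arguments are, and in $\mathsf R$ if at least one is.
4. Let ⟨0∗−⟩ and ⟨∗0−⟩ be in $\mathsf R\cup\mathsf L$. If ⟨+−0⟩, ⟨−−0⟩, ⟨−+0⟩ are in $\mathsf R$ then so is ⟨++0⟩. If ⟨+−∗⟩, ⟨−−∗⟩, ⟨−+∗⟩ are in $\mathsf L$ then so is ⟨++∗⟩.

**Definition 2.** The *graph* of a closed pair has as vertices the eight types consisting of signs. Consider two vertices differing in one position. They are joined by an $\mathsf R$-*edge* if writing 0 in this position gives a member of $\mathsf R$. They are joined by an $\mathsf L$-*edge* if writing ∗ gives a member of $\mathsf L$. An edge can be of both kinds.

Given a couple $(ij|L)$, take the smallest closed pair in which $\mathsf R$ contains the types of all elements of $N-L$ and $\mathsf L$ contains the types of all elements of $ijL$. Its graph is denoted by $\Gamma(ij|L)$.

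**Proposition 1.** *Let vertices $a$ and $b$ refine the types of $i$ and $j$, respectively. If they are connected in $\Gamma(ij|L)$ then some network satisfies the three generators and violates $(ij|L)$.*

*Proof.* A *dipole* is a network with two distinguished vertices, its poles, which stays planar when the poles are joined by a new edge. A dipole *admits* a type $x$ if, for each $t$, its reduction by $\mathcal G_t$ has no mixed cycle and has the following property.

- If $x_t$ is 0, the poles are disconnected.
- If $x_t$ is ∗, the poles coincide.
- If $x_t$ is +, the paths between the poles carry only labels from $I_t$.
- If $x_t$ is −, these paths carry only labels from $J_t$.

Let $\mathsf R'$ consist of the types admitted by dipoles in which some path between the poles has no label in $L$. Let $\mathsf L'$ consist of the types admitted by dipoles in which every such path has a label in $ijL$. A single edge admits the type of its label. Hence $\mathsf R'$ contains the types of the elements of $N-L$, and $\mathsf L'$ those of the elements of $ijL$.

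The pair $(\mathsf R',\mathsf L')$ is closed. Rule 1 is immediate. For the other rules, dipoles are substituted for the edges of a host dipole, which preserves planarity. Given $t$, reduce the host by deleting the edges with the letter 0 and contracting those with ∗. A cycle of the reduced composite that stays in one dipole is not mixed. Any other cycle runs from pole to pole through dipoles whose edges lie on a common cycle of the reduced host. Paths between the poles behave in the same way. So it suffices to inspect the host.

The host is a path for rule 2 and a bundle of parallel edges for rule 3. For rule 4, it has the vertices $1,2,3,4$ and the poles $1,3$. The edges $12$ and $34$ receive ⟨0∗−⟩ and ⟨∗0−⟩. The edges $14$, $42$, $23$ receive the three remaining types in the order listed.

For $t=1$ the reduced host consists of the edge $14$ between the poles and the cycle formed by $42$ and $23$. For $t=2$ it consists of the edge $23$ between the poles and the cycle formed by $14$ and $42$. In both cases the edge has the sign + and the cycle has the sign −. For $t=3$ the poles are disconnected in the first half of the rule, and all vertices coincide in the second half. Finally, $14$, $42$, $23$ form both a path between the poles and a cut separating them. This gives membership in $\mathsf R'$ and in $\mathsf L'$, respectively.

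Consequently, every edge of $\Gamma(ij|L)$ is witnessed by a dipole. Call a dipole *live* if, in its reduction by $(i,j|L)$, the poles are distinct and joined by a path with a label $i$. A single edge labelled by $i$ is live and admits $a$.

Let a live dipole admit a vertex $c$, and let $cc'$ be an edge of $\Gamma(ij|L)$. Attach the witness of this edge in series if it is an $\mathsf R$-edge, and in parallel otherwise. The result is live. It admits the type with 0 or ∗ in the position where $c$ and $c'$ differ, and hence it admits $c'$.

By induction, a live dipole admits $b$. Join its poles by an edge labelled by $j$. This edge admits $b$ too, so the resulting network satisfies the generators. Its reduction by $(i,j|L)$ has a mixed cycle. $\square$

## 5. Cuts in the cube

This section is devoted to the following counterpart of Proposition 1.

**Proposition 2.** *Let $(\mathsf R,\mathsf L)$ be a closed pair and let $N$ be partitioned into $\{a\}$, $\{b\}$, $R$ and $L$. Assume that the elements of $R$ have types in $\mathsf R$ and the elements of $L$ have types in $\mathsf L$. Assume further that the types of $a$ and $b$ are vertices in different components of the graph of the pair. Then every code satisfying the three generators, over any field, satisfies $(ab|L)$.*

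Let $V$ be such a code and let $v\in V$ vanish on $L$. The task is to find a *solution*, a vector of $V$ that equals $v_a$ at $a$ and vanishes on $bL$. The elements $a,b$ are identified with their types.

Some normalizations come first. A coordinate in $R$ whose type has no 0 can be dropped. A coordinate in $L$ whose type has no ∗ can be dropped after passing to the vectors vanishing there. Both operations preserve the generators and do not affect the validity of $(ab|L)$. So we assume that

> every element of $R$ has a letter 0, and every element of $L$ has a letter ∗.

The proposition is invariant under permutations of positions, exchanges of signs, and the exchange of $a$ and $b$. By (1), it is also invariant under *duality*, which exchanges $V$ with $V^\perp$, 0 with ∗, $R$ with $L$, and $\mathsf R$ with $\mathsf L$.

Let $X$ be the component of $a$. We may assume that it is not larger than the component of $b$, so $|X|\le4$. Since the graph is disconnected, ⟨000⟩ $\notin\mathsf R$ and ⟨∗∗∗⟩ $\notin\mathsf L$.

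If two edges of the same kind meet at a vertex then, by rules 1–3, the whole square spanned by them lies in one component. Therefore a component with at most four vertices is either a square or a path whose edges have distinct directions. If such a path has at least two edges, each edge is of one kind only and the kinds alternate.

The four possible sizes of $X$ are now treated in turn. Rule 1 is used without mention.

**Lemma 1.** *Proposition 2 holds if $|X|=4$.*

*Proof.* If $X$ is the square of the vertices beginning with +, then $K_1\subseteq L$ and $Z_1\subseteq R$. In this case $f_1^+v$ is a solution.

Otherwise the components of $a$ and $b$ can be taken to be the paths

⟨+−+⟩, ⟨+++⟩, ⟨++−⟩, ⟨−+−⟩ and ⟨−++⟩, ⟨−−+⟩, ⟨−−−⟩, ⟨+−−⟩.

By duality, assume ⟨++0⟩ $\in\mathsf R$. The end edges of the second path are not $\mathsf R$-edges, because ⟨−0+⟩, ⟨0−−⟩ and ⟨++0⟩ compose in series to ⟨000⟩. So the $\mathsf R$-edges are ⟨++0⟩ and ⟨−−0⟩, and the $\mathsf L$-edges are ⟨±∗+⟩ and ⟨∗±−⟩.

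It follows that the elements of $R$ have types ⟨++0⟩ or ⟨−−0⟩, and that $L\subseteq(I_3-Z_1)\cup(J_3-Z_2)$. The vectors $f_1^+v$ and $f_2^+v$ are defined and agree on $K_3=R$. The vector

$$f_2^+v+f_3^+(f_1^+v-f_2^+v)$$

equals $f_1^+v$ on $I_3$ and $f_2^+v$ on $J_3$. It is a solution. $\square$

**Lemma 2.** *Proposition 2 holds if $|X|=3$.*

*Proof.* Let $X$ consist of ⟨+−+⟩, ⟨+++⟩, ⟨++−⟩, with ⟨+0+⟩ $\in\mathsf R$ and ⟨++∗⟩ $\in\mathsf L$. No edge leaves $X$, and neither edge of $X$ is of both kinds. Hence, among the types not beginning with −,

- a member of $\mathsf R$ containing 0 is one of ⟨0−−⟩, ⟨+0+⟩, ⟨∗0+⟩,
- a member of $\mathsf L$ containing ∗ is one of ⟨∗−−⟩, ⟨++∗⟩, ⟨0+∗⟩.

Suppose ⟨0−−⟩ $\notin\mathsf R$ and ⟨∗−−⟩ $\notin\mathsf L$. Then the vertex ⟨+−−⟩ is isolated and so differs from $b$. Thus $b\in J_1$, $K_1\subseteq L$ and $Z_1\subseteq R$, and $f_1^+v$ is a solution.

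Duality followed by the exchange of positions 2 and 3 preserves the setting. We may therefore assume ⟨0−−⟩ $\in\mathsf R$. Then

(i) no member of $\mathsf R$ ends with 0,

(ii) ⟨−0−⟩ $\notin\mathsf R$.

Indeed, a member ending with 0 composes in series with ⟨0−−⟩ and ⟨+0+⟩ to ⟨000⟩. The type ⟨−0−⟩ composes with ⟨0−−⟩ to ⟨00−⟩, which is not on the first list. By (i) and the second list, $K_3\subseteq L\cap J_1$.

*Case 1:* ⟨−0∗⟩ $\notin\mathsf L$. Then $L$ misses $K_2$, and $K_2\subseteq I_3$ by (ii) and the first list. For $w\in V$ vanishing on $K_3$, one can thus define

$$Tw=w-f_2^-f_3^-w .$$

This vector vanishes on $J_2\cap J_3$. It agrees with $w$ on $I_2K_2$ and on $J_2\cap I_3K_3$.

The elements of $K_1$ have type ⟨0−−⟩, or lie in $L$ and have type ⟨0+∗⟩. So $Tv$ vanishes on $K_1$. The vector $u=f_1^+Tv$ equals $v_a$ at $a$. It vanishes at $b$ and at all elements of $L$ not of type ⟨∗−−⟩. If ⟨∗−−⟩ $\notin\mathsf L$, it is a solution.

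If ⟨∗−−⟩ $\in\mathsf L$, the duals of (i) and (ii) hold. They state that no member of $\mathsf L$ has ∗ in the middle and that ⟨−−∗⟩ $\notin\mathsf L$. Hence $L$ misses $Z_2$ and $J_2\cap Z_3$. Since $u$ vanishes on $K_3\subseteq J_1$, the vector $Tu$ is defined, and it is a solution.

*Case 2:* ⟨−0∗⟩ $\in\mathsf L$. Compositions with this type exclude three others.

- ⟨0+∗⟩ $\notin\mathsf L$, as the series composition ⟨00∗⟩ is not on the second list.
- ⟨∗−−⟩ $\notin\mathsf L$, as the parallel composition ⟨∗−∗⟩ is not on that list.
- ⟨−0+⟩ $\notin\mathsf R$, as the parallel composition would put ⟨−0∗⟩ in $\mathsf R$, contrary to (ii). Hence also ⟨∗0+⟩ $\notin\mathsf R$.

Thus the elements of $K_1$ have type ⟨0−−⟩ and those of $L-J_1$ have type ⟨++∗⟩. An element of $K_2$ has type ⟨+0+⟩, or lies in $L$ and has type ⟨−0∗⟩.

The vector $w=v-f_1^+f_3^+v$ is therefore defined. It vanishes on $K_2$ and at an element of type ⟨+−+⟩. It agrees with $v$ on $K_1$ and at an element of type ⟨+−−⟩. Then $v-f_2^-w$ vanishes on $K_1$, and $f_1^+(v-f_2^-w)$ is a solution. $\square$

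**Lemma 3.** *Proposition 2 holds if $|X|=2$.*

*Proof.* Let $X$ consist of ⟨+++⟩ and ⟨++−⟩. By duality, assume ⟨++0⟩ $\in\mathsf R$. No edge leaves $X$. So a member of $\mathsf R$ with 0 in one of the first two positions has − in the other. The same holds for the members of $\mathsf L$ and the letter ∗. In particular,

$$K_1\cap Z_2=K_2\cap Z_1=\emptyset .$$

The set $R$ cannot meet both $K_1$ and $K_2$, since a series composition with ⟨++0⟩ would give ⟨000⟩. Say $K_1\subseteq L$. As $R\cap K_2\subseteq J_1$, the vectors

$$u_2=f_2^+f_1^+v,\qquad u_1=f_1^+u_2$$

are defined. Since $L\cap Z_1\subseteq J_2$ and $L\cap Z_2\subseteq J_1$, the vector $u_t$ vanishes on $LJ_1J_2K_1K_2-Z_t$. It equals $v_a$ at $a$. Only these properties are used below, so the first two positions again play symmetric roles. As $b\in J_1J_2$, the vector $u_t$ is a solution if $L$ misses $Z_t$.

Let $L$ meet both $Z_1$ and $Z_2$. Take any member of $\mathsf L$ beginning with ∗− and any beginning with −∗. Their parallel composition must be undefined, so they end with opposite signs. No member of $\mathsf L$ ends with ∗, for the three would compose to ⟨∗∗∗⟩. Up to the exchange of signs in position 3, the members of $\mathsf L$ containing ∗ are therefore exactly ⟨∗−+⟩ and ⟨−∗−⟩. These are the types of all elements of $L$, and so $K_3\subseteq R$.

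Neither ⟨∗−0⟩ nor ⟨−∗0⟩ is in $\mathsf R$, because a series composition with ⟨∗−+⟩ or ⟨−∗−⟩ would put it in $\mathsf L$. If $K_3$ met both $Z_1$ and $Z_2$, a parallel composition would put ⟨∗∗0⟩, and hence ⟨∗−0⟩, in $\mathsf R$. By symmetry, let $K_3$ miss $Z_1$.

The set $K_3\cap J_1$ misses $Z_2$, so $u_2$ vanishes there. Hence $f_1^-u_2$ vanishes on $K_3$. The vector $f_3^-f_1^-u_2$ agrees with $u_2$ at the elements of type ⟨−∗−⟩. It vanishes at $a$, at $b$, and at the elements of type ⟨∗−+⟩. So $u_2-f_3^-f_1^-u_2$ is a solution. $\square$

**Lemma 4.** *Proposition 2 holds if $|X|=1$.*

*Proof.* Let $a$ be ⟨+++⟩. Every member of $\mathsf R$ containing 0, and every member of $\mathsf L$ containing ∗, contains −. In particular, every element of $N-a$ has a letter −. Put $K=K_1K_2K_3$ and $Z=Z_1Z_2Z_3$.

For $s\ne t$, write $s\to t$ if $Z_s\cap K_t=\emptyset$. An element of $Z_s\cap K_t$ has − in the remaining position. If no arrow entered 1, the types ⟨0∗−⟩ and ⟨0−∗⟩ would occur and compose in parallel to ⟨0∗∗⟩. This type belongs to neither $\mathsf R$ nor $\mathsf L$. By symmetry and duality, each of 1, 2, 3 has an entering and a leaving arrow. On three vertices this implies that the digraph is strongly connected.

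The main step is to show that

$$V(a|L)\subseteq V(a\,|\,K-Z_t)\quad\text{for some } t. \tag{3}$$

It suffices to fix $t$ and to find, for every $v$, a vector $w\in V$ with $w_a=v_a$ that vanishes on $K_t\cup(K\cap I_t)$. Indeed, $f_t^+w$ then vanishes on $K-Z_t$. Note that an element of $K\cap I_t$ has the letters +, 0, − in some order, and so lies in $R$.

Let $P=\{s\,;\ K_s\subseteq L\}$. This set is nonempty because ⟨000⟩ $\notin\mathsf R$. If $s\in P$ and $s\to t$, then $w=f_s^+v$ works unless $R$ meets $I_s\cap K_t$. We may thus assume that

$$R\cap I_s\cap K_t\ne\emptyset\quad\text{whenever } s\in P \text{ and } s\to t. \tag{4}$$

In particular, no arrow joins two members of $P$. Two cases remain, up to symmetry.

*Case $P=\{1,2\}$.* The types ⟨0∗−⟩ and ⟨∗0−⟩ occur, and $1\to3$, $2\to3$. By (4), ⟨+−0⟩ and ⟨−+0⟩ are in $\mathsf R$. Since ⟨++0⟩ $\notin\mathsf R$, rule 4 gives ⟨−−0⟩ $\notin\mathsf R$. The elements of $K_3$ have no ∗, so $K_3=R$, and their types are ⟨+−0⟩ and ⟨−+0⟩. Also $K\cap I_3=\emptyset$. Take $t=3$ and $w=f_1^+v-f_2^-v$.

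*Case $P=\{1\}$.* Say $1\to3$, so that ⟨+−0⟩ $\in\mathsf R$ by (4). Then ⟨+0−⟩ $\notin\mathsf R$, since the two compose in series to ⟨+00⟩. By (4) there is no arrow $1\to2$, and so ⟨∗0−⟩ occurs.

Consider a member of $\mathsf R$ with 0 in the middle. It must end with +, for otherwise its parallel composition with ⟨∗0−⟩ refines to ⟨+0−⟩. Hence it equals ⟨−0+⟩. Such a member exists because $2\notin P$.

It follows that no member of $\mathsf R$ begins with − and ends with 0, as a series composition with ⟨−0+⟩ would give ⟨−00⟩ $\in\mathsf R$. Further, ⟨−0∗⟩ $\notin\mathsf L$, as a parallel composition with ⟨−0+⟩ would put it in $\mathsf R$.

Consequently $f_1^-v$ vanishes on $K_3$, and $K\cap I_2=\emptyset$. An element of $K_2$ has type ⟨−0+⟩, or lies in $L$ and has type ⟨∗0−⟩. Take $t=2$ and $w=v-f_3^+f_1^-v$. This proves (3).

Apply (3) to the dual code and take annihilators by (1). The complement of $Z-K_s$ in $N-a$ is $b\cup(K-Z)\cup K_s$, which is contained in $b\cup(K-Z_s)$. Hence

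$$V\big(a\,|\,b\cup(K-Z_s)\big)\subseteq V(a|bL)\quad\text{for some } s. \tag{5}$$

It remains to link (3) with (5). If $w$ vanishes on $K-Z_r$ and $r\to r'$, then $f_{r'}^+w$ is defined. It vanishes on $K-Z_{r'}$, because an element of $K\cap Z_r$ has − in position $r'$. Apply this along a walk from $t$ to $s$ that enters each of 1, 2, 3. The coordinate $a$ never changes. The coordinate $b$ becomes zero at some step and stays zero. Thus the right side of (3) is contained in the left side of (5), and $V(a|L)\subseteq V(a|bL)$. $\square$

Lemmas 1–4 together prove Proposition 2.

## 6. Three generators

**Theorem 2.** *Let $\mathcal M$ be a union of three elementary semigraphoids and let $F$ be any field. Let $(ij|L)$ be a couple, and let $a$ and $b$ be any vertices refining the types of $i$ and $j$. Then $(ij|L)\in\mathfrak l_F(\mathcal M)$ if and only if $a$ and $b$ lie in different components of $\Gamma(ij|L)$. In particular, $\mathfrak l_F(\mathcal M)$ does not depend on $F$. It is the semigraphoid of a planar network.*

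*Proof.* If $a$ and $b$ are connected then $(ij|L)\notin\mathfrak l_F(\mathcal M)$ by Proposition 1.

Let them be disconnected and let $V$ satisfy the generators. Add to $N$ four elements $i',j',a,b$. The first two get the types of $i$ and $j$, and the last two get the types $a$ and $b$. The generators are enlarged accordingly. Let $V'$ consist of the vectors $w\in V$ extended by

$$w_a=\alpha,\qquad w_b=\beta,\qquad w_{i'}=w_i-\alpha,\qquad w_{j'}=w_j-\beta,$$

where $\alpha\in E_i$ and $\beta\in E_j$ are arbitrary.

The code $V'$ satisfies the enlarged generators. Given a vector vanishing on the enlarged $K_t$, replace $w$ by $f_t^+w$. Keep $\alpha$ if $a$ has + in position $t$ and replace it by zero otherwise, and treat $\beta$ likewise. The coordinate $i'$ then has the required value. This is clear for $i\in I_tJ_t$. If $i\in K_t$ then $\alpha=0$, and if $i\in Z_t$ nothing is required. The same applies to $j'$.

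Apply Proposition 2 with $N-L$ in the role of $R$ and $Li'j'$ in the role of $L$. It shows that $V'$ satisfies $(ab|Li'j')$.

Now let $v\in V$ vanish on $L$, and extend it by $\alpha=v_i$, $\beta=v_j$. The extension vanishes on $Li'j'$. So $V'$ has a vector vanishing on $Li'j'$ with $\alpha=v_i$ and $\beta=0$. Its restriction to $N$ equals $v_i$ at $i$ and vanishes on $jL$. Hence $V$ satisfies $(ij|L)$.

Finally, take one network from Proposition 1 for each couple outside $\mathfrak l_F(\mathcal M)$. Their disjoint union represents $\mathfrak l_F(\mathcal M)$. $\square$

**Corollary 1.** *A semigraphoid with at most three generators that is linear over some field is linear over every field. The number three cannot be replaced by four.*

*Proof.* The semigraphoid $\mathfrak c(\mathcal M)$ is linear over $F$ if and only if it equals $\mathfrak l_F(\mathcal M)$. Generators may be repeated, so Theorem 2 gives the first assertion. Theorem 1 gives the second. $\square$

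*Remark 1.* The graph $\Gamma(ij|L)$ is obtained from the occurring types by applying four rules within a set of 64 words. Membership in the linear closure of three generators is thus decidable in time linear in $|N|$.

## 7. Example: beyond uniform semigraphoids

The *uniform* semigraphoids are $\mathcal U_{r,n}=\{(ij|K)\,;\ |K|\ne r-1\}$ over sets of $n$ elements. Let $\boldsymbol U$ be the smallest class that contains them and is closed under the constructions of [9, Sections 4, 5 and 7]. These are duality, intersections, direct sums, minors, majors, parallel extensions, factors and expansions.

By [9, Propositions 2–4 and Theorem 1], the semigraphoids with at most two generators belong to $\boldsymbol U$. They coincide with the linear closures of their generators. This section shows that the complete graph on four vertices, which underlies rule 4, leads out of $\boldsymbol U$.

Identify sets with their indicators. A function $h$ on the subsets of $N$ is a *cut function* if $h(x)=\min_y c(x,y)$, where $y$ is a vector of hidden 0–1 variables and $c$ is a real polynomial of degree at most two with nonpositive quadratic coefficients, cf. [14]. Cut functions are submodular. Put

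$$\Delta_h(I,J|K)=h(IK)+h(JK)-h(K)-h(IJK),\qquad [h]=\{(ij|K)\,;\ \Delta_h(i,j|K)=0\}.$$

Then $(I,J|K)_\star\subseteq[h]$ if and only if $\Delta_h(I,J|K)=0$.

**Lemma 5.** *Every member of $\boldsymbol U$ equals $[h]$ for a cut function $h$.*

*Proof.* The uniform semigraphoids come from $\min\{|S|,r\}=\min_y\big(ry+(1-y)|S|\big)$. Duals are obtained by complementing all variables, minors by fixing variables, and factors by identifying variables. Intersections and direct sums are obtained by adding functions.

Every major arises by repeating one step and its dual, namely adding an element $e$ without adding any couple. This step is realized by subtracting all monomials $x_ex_u$ and $x_ex_ux_v$ with different $u,v\in N$. Here $-x_ex_ux_v=\min_y y(2-x_e-x_u-x_v)$.

For the last two constructions, make $h$ nondecreasing by adding a linear function. Given $k\in N$, $l\notin N$ and $\tau\ge0$, extend $h$ by

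$$h_\tau(S)=h(S),\qquad h_\tau(Sl)=\min\{h(S)+\tau,\ h(Sk)\},\qquad S\subseteq N .$$

This is a cut function. To see it, replace $x_k$ by a hidden variable $y$ and add $(Mx_k+\tau x_l)(1-y)$ with $M$ large. For large $\tau$, the parallel extension of $[h]$ at $k$ by $l$ is $[h_\tau-x_kx_l]$.

By [9, Corollary 3], an expansion of an expansion of a semigraphoid is the expansion by the composed map. So it suffices to treat the expansion $\mathcal E$ of $[h]$ that splits $k$ into $kl$. It is the union of the elementary semigraphoids contained in $[h]$, with $k$ replaced by $kl$.

Let $h'_\tau$ be $h_\tau$ with $k$ and $l$ exchanged. Clearly $\mathcal E$ is contained in $[-x_kx_l]$ and in all $[h_\tau]$ and $[h'_\tau]$. We show that it equals their intersection, which involves only finitely many distinct semigraphoids.

Take a couple in the intersection. Its pair is not $kl$. If it is $(uk|K)$, then $h_0$ shows that $(uk|K-l)\in[h]$, and so the couple is in $\mathcal E$. The couples $(ul|K)$ are symmetric. If the pair avoids $kl$ and the conditioning set contains both or neither of $k,l$, membership in $\mathcal E$ is immediate.

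Up to symmetry there remains $(uv|Kl)$ with $k\notin uvK$. From $\tau=0$ and from large $\tau$, both $(uv|K)$ and $(uv|Kk)$ are in $[h]$. Thus the nonincreasing function $g(S)=h(Sk)-h(S)$ satisfies

$$g(Ku)+g(Kv)=g(K)+g(Kuv).$$

Say $g(Ku)\ge g(Kv)$ and put $\tau=g(Ku)$. Then

$$0=\Delta_{h_\tau}(u,v|Kl)=g(Ku)+g(Kv)-\tau-g(Kuv)=\Delta_h(u,k|K).$$

Hence $(u,vk|K)_\star\subseteq[h]$, and so $(uv|Kl)\in\mathcal E$. $\square$

The next inequality is proved by the method of multimorphisms of Živný, Cohen and Jeavons [14, Theorem 3.6]. A similar method separates hypergraph entropies from stabilizer entropies in [1].

**Lemma 6.** *Every cut function over $N=\{i,j,p,q,k,m\}$ satisfies*

$$\Delta_h(i,jpq|km)\le\Delta_h(ip,jq|k)+\Delta_h(iq,jp|m)+\Delta_h(i,km|jpq).$$

*Proof.* After cancellations the inequality compares the sums of $h$ over two lists of six sets. The larger side has

$$S_1=ipk,\quad S_2=jqk,\quad S_3=iqm,\quad S_4=jpm,\quad S_5=ijpq,\quad S_6=km .$$

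The smaller side has $T_\alpha=k$, $T_\beta=m$, $T_\gamma=jpq$ and their complements $T_{\alpha'},T_{\beta'},T_{\gamma'}$.

The pattern $\{s\,;\ e\in S_s\}$ is $126$ for $e=k$ and $346$ for $m$. It is $145$, $235$, $245$ for $p,q,j$, and $135$ for $i$. Give $126$ the colour $\alpha$, give $346$ the colour $\beta$, and give $145$, $235$, $245$ the colour $\gamma$.

A colour is *forced* on $A\subseteq\{1,\dots,6\}$ if $A$ is comparable with a triple of this colour. Triples of different colours share exactly one index. So at most one colour is forced on a set of size 2, 3 or 4. At most two are forced on a set of size 1 or 5, because $\gamma$ is forced neither on $6$ nor on $12346$.

Choose a set $\lambda(A)$ of colours, containing the forced ones, as follows.

- For sizes 0 and 6, take all three colours.
- For sizes 1 and 5, take exactly two.
- For size 2, take one colour assigned to both singletons of $A$.
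- For size 4, take one colour assigned to both supersets of size 5.
- For size 3, take only the forced colour, if there is one.

The choices for sizes 2 and 4 are possible because two pairs of colours always intersect, and a colour forced on $A$ is forced on the two sets concerned.

Obtain $\pi(A)$ from $\{\alpha',\beta',\gamma'\}$ by removing the primed copies of the colours in $\lambda(A)$ if $|A|\le3$, and adding the colours in $\lambda(A)$ if $|A|\ge3$. The map $\pi$ preserves cardinality and inclusion. Therefore $|\pi(A)\cap\pi(B)|\ge|A\cap B|$. It sends the pattern of each $e\in N$ to $\{o\,;\ e\in T_o\}$.

For each $S_s$, choose hidden variables attaining the minimum in $h(S_s)$. Every variable, hidden or not, now has a pattern in the six assignments. Applying $\pi$ to all patterns gives six assignments that extend the sets $T_o$. The sum of the linear terms of $c$ is unchanged, and the sum of the quadratic terms does not increase. Hence $\sum_o h(T_o)\le\sum_s h(S_s)$. $\square$

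**Theorem 3.** *The linear closure of $(ip,jq|k)_\star\cup(iq,jp|m)_\star\cup(i,km|jpq)_\star$ is linear over every field and does not belong to $\boldsymbol U$.*

*Proof.* The first assertion is part of Theorem 2. Label the edges $13,24,14,23,12,34$ of the complete graph on four vertices by $i,j,p,q,k,m$, respectively. Its reduction by either of the first two generators consists of two unmixed cycles sharing a vertex. Its reduction by the third generator is a path. So the network satisfies the generators. It violates $(ij|km)$, and this couple is therefore outside the linear closure. By Lemmas 5 and 6, every member of $\boldsymbol U$ containing the three generators contains $(ij|km)$. $\square$

*Remark 2.* Theorem 3 concerns the linear closure of the three generators, whereas Theorem 1 concerns the semigraphoid closure of the four. Theorem 3 is akin to the classical fact that the cycle matroid of $K_4$ is not a gammoid, see [10].
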